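# A Barrier Proof of Zero Duality Gap for Nonconvex Spectrum Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual algorithms for multiuser spectrum optimization rest on a theorem of Yu and Lui: a *time-sharing* condition forces a zero duality gap, and multicarrier systems meet this condition as the number of carriers grows. The standard proofs combine Lyapunov's convexity theorem or the Shapley–Folkman lemma with a separating hyperplane. This paper proves the duality statements without any of these tools. We take a near-maximizer of the rate plus a logarithmic barrier, and change it on one subband at a time. The resulting inequality shows that time sharing gives a zero gap at every strictly feasible budget, a qualification that cannot simply be dropped. For a bounded band with noise bounded away from zero, the same inequality shows that the gap is zero in continuous frequency and tends to zero with the number of carriers. Concavity of the optimal rate follows as a consequence. A short classical rounding argument supplies the exact time-sharing spectrum when optimal solutions are not assumed to exist.**

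***Index Terms*—Duality theory, dynamic spectrum management, logarithmic barrier, multicarrier systems, nonconvex optimization, time sharing.**

## I. Introduction

Users of a multicarrier system who share a cable or a radio band must divide limited power among many carriers. Because the users interfere with one another, their weighted sum rate is not a concave function of the powers. Putting a price on each user's power splits the problem into one small problem per carrier, as in optimal spectrum balancing [2]. Such a method is justified only if pricing loses nothing, that is, if the duality gap is zero.

Yu and Lui [1] gave this justification in two parts. Their Theorem 1 says that a time-sharing condition implies a zero gap. Their Theorem 2 says that the condition holds for continuous channels in continuous frequency, and for the discretized problem in the limit of many carriers.

This paper derives both parts from one elementary inequality. A logarithmic barrier on the unused power provides the prices in closed form. If no change on a single subband appreciably improves the barrier objective, then no change on the whole band appreciably improves the Lagrangian. For the spectrum problem this bounds the gap directly, by the same few lines for finitely many carriers and for a continuum. We assume a bounded band and a positive noise floor, but no continuity of the channel.

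The shortest earlier proofs known to us first show that a set of achievable rates and powers is convex, or nearly so, and then separate it from a point. Luo and Zhang [3] obtain convexity from Lyapunov's theorem [4], and treat finitely many carriers by a further approximation argument [3], [5]. The same pattern, with Lyapunov's theorem or a weak form of it, appears in [6] and [7]. For finite sums, the Shapley–Folkman lemma takes its place [8]–[10]. Zhao and Pottie [11] instead pass to an equivalent convex problem and apply convex duality. The gap estimate given here needs no convexity theorem, no relaxed problem, and no existence theorem for optimal solutions.

The ingredients have precedents. The barrier prices are those of interior-point methods [12], [13, Sec. 11.2]. Obtaining multipliers from a penalized problem is the method of McShane [14], and testing a near-optimal function by changes on small sets follows Ekeland [15]. The closest estimate is that of Bonnans *et al.* [16], who bound the relaxation gap of a smooth function of an $N$-term average by $O(1/N)$, using randomization and a second-order expansion. Our contribution is to combine these ideas into a direct proof of the theorem of [1]. We have not found this proof in the literature.

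Three points delimit the result. First, Theorem 1 of [1] is false at boundary budgets if no qualification is imposed, and we determine exactly when it holds there. Second, our rate of convergence is weaker than those of [5] and [9]; no rate is claimed in [1]. Third, if optimal solutions are not taken to exist, as they are in [1], the exact time-sharing spectrum needs an additional argument. We give it in full, but it is classical and no duality statement depends on it.

Section II describes the system model. Section III proves the inequality and the two theorems. Section IV constructs the exact time-sharing spectrum, and Section V concludes.

## II. Multiuser Spectrum Optimization

Consider $K$ users on a band normalized to $[0,1)$. When the users transmit with power spectral densities $s=(s_1,\dots,s_K)\ge 0$ at frequency $f$, user $k$ obtains the rate

$$
b_k(f,s)=\log_2\Bigl(1+\frac{s_k}{\sigma_k(f)+\sum_{j\ne k}\alpha_{jk}(f)s_j}\Bigr). \tag{1}
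$$

With integer bit loading, $b_k$ is the integer part of this expression. Given weights $\omega_k\ge0$ and budgets $P_k\ge0$, the problem is

$$
\begin{aligned}
\text{maximize}\quad & R(S)=\sum_{k=1}^K\omega_k\int_0^1 b_k(f,S(f))\,df\\
\text{subject to}\quad & H_k(S)=\int_0^1S_k(f)\,df\le P_k\quad\forall k
\end{aligned} \tag{2}
$$

over nonnegative integrable spectra $S$.

In the *$N$-carrier problem*, the channel and the spectra are constant on each of $N$ equal subbands. The channel values may, for example, be samples of a continuous channel. This is problem (2) of [1] with the carrier width $1/N$ written out, so that rates are measured per unit bandwidth.

*Assumption A:* The functions $\sigma_k$ and $\alpha_{jk}$ are measurable, $\alpha_{jk}\ge0$, and $\sigma_k\ge\sigma_0$ for a constant $\sigma_0>0$.

A continuous channel with positive noise on a closed bounded band satisfies this assumption. Only two properties of (1) are used, and both hold for either kind of bit loading. The first is that switching a user off does not lower the rate of any other user. The second is that

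$$
0\le b_k(f,s)\le\rho(s_k)\le\beta s_k, \tag{3}
$$

where $\rho(t)=\log_2(1+t/\sigma_0)$ and $\beta=1/(\sigma_0\ln2)$. Note that $\rho(t)/t\to0$ as $t\to\infty$.

## III. Duality Gap via Subband Exchange

It is convenient to work with an arbitrary set $X$ and arbitrary functions $R:X\to\mathbb R$ and $H:X\to\mathbb R^K$. Let

$$
V(P)=\sup\{R(x): x\in X,\ H(x)\le P\}, \tag{4}
$$

where vector inequalities are componentwise. This covers (2) as well as the general separable problem of [1]. A budget $P$ is *feasible* if $H(x)\le P$ for some $x$, and *strictly feasible* if $H(x)<P$ for some $x$. The Lagrangian, the dual objective, and the dual optimum are

$$
L(x,\lambda)=R(x)+\lambda^T(P-H(x)),\qquad g(\lambda)=\sup_{x\in X}L(x,\lambda),\qquad g^*(P)=\inf_{\lambda\ge0}g(\lambda). \tag{5}
$$

The function $V$ is nondecreasing, and $V(P)\le g^*(P)$. The difference $g^*(P)-V(P)$ is the duality gap.

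*Definition 1 ([1]):* Problem (4) satisfies the time-sharing condition if, whenever $x$ and $y$ are optimal for budgets $P_x$ and $P_y$, and $0\le\nu\le1$, some $z\in X$ has

$$
H(z)\le\nu P_x+(1-\nu)P_y,\qquad R(z)\ge\nu R(x)+(1-\nu)R(y).
$$

In [1], an optimal solution is taken to exist at each feasible budget. Under that convention, the condition says exactly that the feasible budgets form a convex set on which $V$ is finite and concave. Indeed, $z$ witnesses concavity, and conversely an optimal solution at the intermediate budget serves as $z$.

### A. The Exchange Inequality

Let $x$ and $y$ be two spectra, and cut the band into $m$ equal subbands. Let $z_i$ equal $y$ on the $i$th subband and $x$ elsewhere. Each $z_i$ is close to $x$, while the $m$ changes add up to the change from $x$ to $y$. The following lemma uses nothing more about them.

*Lemma 1:* Suppose that $H\ge0$, $P>0$, $V(P)\le C<\infty$, and some $o\in X$ has $R(o)=0$ and $H(o)=0$. Suppose that for all $x,y\in X$ there are $z_1,\dots,z_m\in X$ with

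$$
\begin{aligned}
\textstyle\sum_i\,[R(z_i)-R(x)]&\ge R(y)-R(x),\\
\textstyle\sum_i\,[H(z_i)-H(x)]&=H(y)-H(x),\\
\|H(z_i)-H(x)\|_\infty&\le D/m\quad\forall i.
\end{aligned} \tag{6}
$$

Let $\mu>0$ and $A=De^{C/\mu}/\min_kP_k$. If $m\ge2A$, then there is a $\lambda$ with $\lambda_k\ge\mu/P_k$ for all $k$ and

$$
g(\lambda)\le V(P)+K\mu+\frac{1+K\mu A^2}{m}. \tag{7}
$$

*Proof:* On the set where $H(x)<P$, define

$$
F(x)=R(x)+\mu\sum_{k=1}^K\ln\frac{P_k-H_k(x)}{P_k}.
$$

Each logarithm is nonpositive, so $F\le C$. Also $F(o)=0$. Choose $x$ with $F(x)\ge0$ and $F(x)\ge\sup F-1/m^2$, and put

$$
d_k=P_k-H_k(x),\qquad \lambda_k=\mu/d_k .
$$

Since $F(x)\ge0$ and $R(x)\le C$, we have $P_ke^{-C/\mu}\le d_k\le P_k$. In particular, $\lambda_k\ge\mu/P_k$. Moreover,

$$
L(x,\lambda)=R(x)+K\mu\le V(P)+K\mu. \tag{8}
$$

Now take any $y\in X$, with $z_i$ as in (6). Write $P_k-H_k(z_i)=d_k(1+u_{ik})$. Then $|u_{ik}|\le A/m\le1/2$, so $F(z_i)$ is defined. Because $u\le\ln(1+u)+u^2$ for $|u|\le1/2$,

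$$
\begin{aligned}
L(z_i,\lambda)-L(x,\lambda)&=R(z_i)-R(x)+\mu\sum_ku_{ik}\\
&\le F(z_i)-F(x)+\mu\sum_ku_{ik}^2\;\le\;\frac{1+K\mu A^2}{m^2}.
\end{aligned}
$$

Sum over $i$. By (6), the sum of the left sides is at least $L(y,\lambda)-L(x,\lambda)$. Together with (8), this gives (7). ∎

### B. Time Sharing Implies Zero Duality Gap

When $V$ is concave, short steps along a segment can play the role of the subband changes. Let $\mathbf 1$ denote the all-ones vector.

*Theorem 1:* Suppose that the feasible budgets of (4) form a convex set on which $V$ is finite and concave. This is the case if the time-sharing condition holds and optimal solutions exist. Then the duality gap is zero at every strictly feasible $P$, and the dual optimum is attained there. At any feasible $P$,

$$
g^*(P)=\lim_{\delta\downarrow0}V(P+\delta\mathbf 1), \tag{9}
$$

so the gap is zero if and only if this limit equals $V(P)$.

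*Proof:* Let $P$ be strictly feasible, and choose $\delta>0$ so that $Q_0=P-\delta\mathbf 1$ is feasible. Apply Lemma 1 to the problem on the cube $[0,2\delta]^K$ with objective $V(Q_0+q)-V(Q_0)$, constraint function $q$, and budget $\delta\mathbf 1$. Its optimal value is $V(P)-V(Q_0)$. By concavity, (6) holds for every $m$, with $D=2\delta$ and every $z_i$ equal to $x+(y-x)/m$. Taking $\mu$ small and then $m$ large, we find for each $\eta>0$ a $\lambda\ge0$ such that

$$
V(Q)+\lambda^T(P-Q)\le V(P)+\eta\qquad\text{whenever }\|Q-P\|_\infty\le\delta. \tag{10}
$$

Setting $Q=Q_0$ shows that these $\lambda$ stay bounded as $\eta\to0$. A limit point $\lambda^*$ satisfies (10) with $\eta=0$. The concave function $V(Q)+\lambda^{*T}(P-Q)$ thus has a local maximum at $Q=P$, which must be global. Taking $Q=H(x)$ and using $R(x)\le V(H(x))$ gives $L(x,\lambda^*)\le V(P)$ for every $x\in X$. Hence $g(\lambda^*)=V(P)$.

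If $P$ is merely feasible, then $P+\delta\mathbf 1$ is strictly feasible for every $\delta>0$. With $g$ denoting the dual objective at $P$, every $\lambda\ge0$ satisfies

$$
g^*(P)\le g^*(P+\delta\mathbf 1)=V(P+\delta\mathbf 1)\le g(\lambda)+\delta\,\lambda^T\mathbf 1 .
$$

Letting $\delta\downarrow0$ and then minimizing over $\lambda$ proves (9). ∎

Formula (9) is the classical description of the dual value in convex analysis [17]. To see that the qualification matters, take $X=\mathbb R$, $R(x)=\min(x^2,1)$, and $H(x)=x^2/(1+x^4)$. Then $V(0)=0$ and $V(P)=1$ for $P>0$, with all optima attained. Time sharing holds, yet the gap at $P=0$ is one.

### C. The Spectrum Optimization Problem

For problem (2), we bound the gap first and deduce time sharing afterward. No qualification on the budget is needed.

*Theorem 2:* Consider (2) under Assumption A, with continuous or integer bit loading.

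1. The continuous-frequency problem has zero duality gap at every $P\ge0$, and it satisfies the time-sharing condition.
2. At every $P\ge0$, the gap of the $N$-carrier problem is at most a number $\varepsilon_N(P)$ that tends to zero as $N\to\infty$ and depends on the channel only through $\sigma_0$. Time sharing holds in the limit: if $P=\nu P_x+(1-\nu)P_y$ with $P_x,P_y\ge0$ and $0\le\nu\le1$, the optimal value $V_N$ satisfies

$$
V_N(P)\ge\nu V_N(P_x)+(1-\nu)V_N(P_y)-\varepsilon_N(P). \tag{11}
$$

*Proof:* We treat the two problems together, writing $V$ for the optimal value of either one. Suppose first that $P>0$. Fix $\mu>0$, and choose $M>0$ so that

$$
\omega_k\rho(t)\le\mu t/P_k\qquad\text{for all }t>M\text{ and all }k.
$$

Apply Lemma 1 to the spectra bounded by $M$. By (3), we may take $C=\beta\sum_k\omega_kP_k$. The subband changes $z_i$ of Section III-A satisfy (6) with $D=M$. Here $m$ is arbitrary in continuous frequency, and $m=N$ for $N$ carriers. For $m\ge2A$, we obtain prices $\lambda_k\ge\mu/P_k$ such that

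$$
L(S,\lambda)\le V(P)+K\mu+\frac{1+K\mu A^2}{m} \tag{12}
$$

for every $S$ bounded by $M$.

The same bound holds for every $S$. Indeed, switch user $k$ off wherever $S_k(f)>M$. At such a frequency, this user's weighted rate falls by at most $\omega_k\rho(S_k(f))$, which is at most the cost $\lambda_kS_k(f)$ saved. The users that stay on lose nothing. So the Lagrangian does not decrease, and the new spectrum is bounded by $M$.

Thus the gap is at most $K\mu+(1+K\mu A^2)/m$, where $A$ depends only on $\mu$, $P$, $\sigma_0$, and the weights. Letting $m\to\infty$ and then $\mu\to0$ proves both claims about the gap.

If some $P_k=0$, give that user the price $\lambda_k=\beta\omega_k$. By (3), switching the user off everywhere does not decrease the Lagrangian. The user is also silent in the primal problem, so the claims reduce to those for the remaining users. If none remain, both optima are zero.

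Finally, $g^*(P)$ is an infimum of affine functions of $P$, and is therefore concave. Hence, for $P=\nu P_x+(1-\nu)P_y$,

$$
g^*(P)\ge\nu g^*(P_x)+(1-\nu)g^*(P_y)\ge\nu V(P_x)+(1-\nu)V(P_y).
$$

For $N$ carriers, this gives (11). In continuous frequency, it shows that $V=g^*$ is concave, which is the time-sharing condition under the convention of [1]. Without that convention, Proposition 1 below supplies the required $z$. ∎

The choice $\mu=4C/\ln N$ in (12) gives a gap of order $1/\log N$. Readers who need a sharp estimate for finite $N$ should consult [5] and [9].

## IV. Exact Frequency Sharing

It remains to produce the spectrum $z$ of Definition 1 without assuming that the optimum at the intermediate budget is attained. The following statement is a special case of Lyapunov's theorem [4], and we claim no novelty for it. The proof repeats the linear-dependence step familiar from the Shapley–Folkman lemma and from Beck and Fiala [18]. For related proofs, see [19] and [20].

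*Proposition 1:* For any spectra $x,y$ of the continuous-frequency problem (2) under Assumption A, and any $0\le\nu\le1$, there is a measurable set $E$ such that the spectrum $z$ equal to $x$ on $E$ and to $y$ elsewhere has

$$
R(z)=\nu R(x)+(1-\nu)R(y),\qquad H(z)=\nu H(x)+(1-\nu)H(y).
$$

*Proof:* Let $w(f)\in\mathbb R^{K+1}$ list the differences between $x$ and $y$ at frequency $f$ in weighted sum rate and in the $K$ powers. It is integrable by (3). We need a set with $\int_Ew=\nu\int w$.

We construct functions $\theta_n$ with values in $[0,1]$, constant on the dyadic intervals of length $2^{-n}$, such that $\int\theta_nw=\nu\int w$. Start from $\theta_0=\nu$. Given $\theta_{n-1}$, call an interval $I$ of length $2^{-n}$ *fractional* if its value lies strictly between 0 and 1. If more than $K+1$ intervals are fractional, their integrals satisfy a nontrivial relation $\sum_Ic_I\int_Iw=0$. Add $tc_I$ to the value on each of them, increasing $t$ from zero until one of these values reaches 0 or 1. Repeat until at most $K+1$ intervals are fractional, and call the result $\theta_n$.

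A value of 0 or 1 is never changed, and $\theta_n$ is fractional on a set of measure at most $(K+1)2^{-n}$. So $\theta_n$ converges almost everywhere to the indicator of a set $E$. Dominated convergence gives $\int_Ew=\nu\int w$. ∎

Only the integrability of $w$ is used here. For spectra with finite rates, the proposition therefore holds without a noise floor and, after a change of variable, on an unbounded band.

## V. Conclusion

The duality theorem of Yu and Lui follows from comparing a near-maximizer of a barrier objective with $m$ small changes of itself. Each comparison has an error of order $1/m^2$, so the total error vanishes as $m$ grows. Steps along a segment show that time sharing gives a zero gap at strictly feasible budgets. Changes on subbands show that, for a bounded band with a positive noise floor, the spectrum optimization problem has zero gap in continuous frequency and a vanishing gap as the number of carriers grows.
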